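\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sign}{sign}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\un}{\mathrm{u}}
\newcommand{\pn}{\mathrm{pn}}
\newcommand{\pu}{\mathrm{pu}}
\newcommand{\nun}{\mathrm{nu}}

\title{A One-Pass Proof of the Comparisons between\\
Positive-Unlabeled and Positive-Negative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on \emph{positive}~(P) and \emph{unlabeled}~(U) data can have a better guarantee than one trained on P and \emph{negative}~(N) data. Niu et al.\ (2016) determined when this happens for their bounds on the \emph{estimation errors} of PN, PU and NU learning. Their proof rests on three separate theorems: McDiarmid's inequality, symmetrization and contraction. In this paper, we replace the three by a single pass over the training data. A three-line inequality trades the centered loss at one point for a Rademacher term at the same point, so that one supermartingale leads from the complexity of the function class to the estimation error. The proof is self-contained and uses no ghost sample, no complexity of the loss class and no union bound. It gives all three bounds at once, and the finite-sample and asymptotic comparisons follow at full strength.
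\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}

\emph{Positive-unlabeled}~(PU) learning uses U data in place of the N data required by supervised, or PN, learning \citep{elkan08,ward09,duplessis14}. NU learning is its mirror image. Niu, du Plessis, Sakai, Ma and Sugiyama \citep{niu16} showed that, given enough U data and outside one boundary case, either PU or NU learning has a smaller estimation error bound than PN learning. This result has since served to justify non-negative PU learning \citep{kiryo17} and a method of semi-supervised classification \citep{sakai17}, and a bound of the same form holds for two sets of U data \citep{lu19}. Comparing the bounds takes only arithmetic. The difficulty is to prove them, and that is the part we simplify.

\paragraph{Problem settings}
Let $(X,Y)\in\bR^d\times\{\pm1\}$ have a known \emph{class-prior probability} $\pi=\Pr(Y=+1)\in(0,1)$ and class-conditional densities $p_+$ and $p_-$. The marginal density of $X$ is $p=\pi p_++(1-\pi)p_-$. As in \citep{niu16}, there are three mutually independent i.i.d.\ samples $\cX_+$, $\cX_-$ and $\cX_\un$, of sizes $n_+$, $n_-$ and $n_\un$, from $p_+$, $p_-$ and $p$. Each learning method sees two of them and minimizes an unbiased risk estimator over a function class $\cG$.

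\paragraph{Contributions}
The established route to such bounds \citep{koltchinskii01,bartlett02,shalev14} has three stages. \emph{McDiarmid's inequality} \citep{mcdiarmid89}, proved by induction over the data, compares a supremum with its mean. \emph{Symmetrization}, proved with a ghost sample, compares this mean with the Rademacher complexity of the loss class. \emph{Contraction} \citep{ledoux91,meir03}, proved by another induction over the data, removes the loss. This is the route of \citep{niu16}, and recent expositions still treat the stages separately \citep{bandeira26,jiao26}.

We show that one induction suffices and that the ghost sample can be dropped. The key is to split the contribution of all other data points into two equal halves. One half is paired with the expected loss at the current point, and the other with the observed loss. The two halves then become the two values of a Rademacher sign (Lemma~\ref{thm:replace}). We obtain the following results.
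\begin{itemize}
  \item Risk bounds: A single inequality (Theorem~\ref{thm:main}) implies Theorems~2, 3 and 4 and Corollary~5 of \citep{niu16}. Its entire proof is in Appendices~\ref{sec:proof-replace} and \ref{sec:proof-main}.
  \item Comparisons: The two main results of \citep{niu16}, Theorems~6 and 7 there, follow with unchanged conditions (Theorems~\ref{thm:finite} and \ref{thm:asymptotic}).
\end{itemize}
The closest earlier arguments are the proof of contraction by Meir and Zhang \citep{meir03} and the relaxations for online learning of Rakhlin, Shamir and Sridharan \citep{rakhlin12}. Section~\ref{sec:remarks} specifies what we borrow from them.

\paragraph{Organization}
Section~\ref{sec:estimators} puts the three estimators into one form. Section~\ref{sec:comparisons} states the risk bounds, compares them and discusses the proof technique. Section~\ref{sec:conclusions} concludes, and Appendix~\ref{sec:proofs} contains the remaining proofs.

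%-------------------------------------------------------------------------
\section{Unbiased estimators in a common form}
\label{sec:estimators}

Let the \emph{loss} $\ell:\bR\times\{\pm1\}\to[0,1]$ be $L$-Lipschitz in its first argument and satisfy the \emph{symmetric condition}
\begin{equation}
  \label{eq:sym}
  \ell(t,+1)+\ell(t,-1)=1.
\end{equation}
The range $[0,1]$ is also used in \citep[Appendix~A.2]{niu16}, and Section~\ref{sec:remarks} shows that it cannot be omitted. For a measurable $g:\bR^d\to\bR$, put $R_\pm(g)=\bE_{X\sim p_\pm}[\ell(g(X),\pm1)]$. The \emph{risk} of $g$ is
\[ R(g)=\bE[\ell(g(X),Y)]=\pi R_+(g)+(1-\pi)R_-(g). \]
Each estimator of \citep{duplessis14,niu16} assigns the label $+1$ to one sample and $-1$ to another:
\begin{equation}
  \label{eq:estimator}
  \hR(g)=c+\frac{a_1}{n_1}\sum_{x\in\cX_1}\ell(g(x),+1)
  +\frac{a_2}{n_2}\sum_{x\in\cX_2}\ell(g(x),-1).
\end{equation}
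Here $\cX_j$ has size $n_j$ and is drawn from a density $q_j$. Table~\ref{tab:estimators} lists the three cases.

\begin{table}[ht]
  \centering
  \caption{Samples and coefficients in Eq.~\eqref{eq:estimator}.}
  \label{tab:estimators}
  \smallskip
  \begin{tabular}{lccccc}
    \toprule
    & $\cX_1$ & $\cX_2$ & $a_1$ & $a_2$ & $c$ \\
    \midrule
    $\hR_\pn$ & $\cX_+$ & $\cX_-$ & $\pi$ & $1-\pi$ & $0$ \\
    $\hR_\pu$ & $\cX_+$ & $\cX_\un$ & $2\pi$ & $1$ & $-\pi$ \\
    $\hR_\nun$ & $\cX_\un$ & $\cX_-$ & $1$ & $2(1-\pi)$ & $-(1-\pi)$ \\
    \bottomrule
  \end{tabular}
\end{table}

All three are \emph{unbiased}, that is, $\bE[\hR(g)]=R(g)$. For PN learning this is immediate. For PU learning, Eq.~\eqref{eq:sym} gives
\[ \bE[\hR_\pu(g)]=-\pi+2\pi R_+(g)+\pi(1-R_+(g))+(1-\pi)R_-(g)=R(g), \]
and exchanging the two classes settles NU learning.

\paragraph{On the loss function}
Let $I(g)$ be the risk under the \emph{zero-one loss} $\ell_{01}(t,y)=(1-\sign(ty))/2$. Let $R^*$ and $I^*$ be the infima of $R$ and $I$ over all measurable functions. Write $C_\eta(t)=\eta\ell(t,+1)+(1-\eta)\ell(t,-1)$ for $\eta\in[0,1]$. The loss is \emph{classification-calibrated} \citep{bartlett06} if
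\[ \inf_{t:\,t(2\eta-1)\le0}C_\eta(t)>\inf_tC_\eta(t)\quad\text{for all }\eta\ne1/2. \]
The next fact is due to Charoenphakdee, Lee and Sugiyama \citep{charoenphakdee19} for margin losses. It converts bounds on $R$ into bounds on $I$ and plays no role in the comparisons.

\begin{theorem}
  \label{thm:calibration}
  Let $\kappa=\min_{y=\pm1}\{\inf_{t:\,ty\le0}\ell(t,y)-\inf_t\ell(t,y)\}$. Then $\ell$ is classification-calibrated if and only if $\kappa>0$, and $\kappa(I(g)-I^*)\le R(g)-R^*$ for every $g$.
\end{theorem}

A proof is in Appendix~\ref{sec:proof-calibration}. The \emph{scaled ramp loss} $\max\{0,\min\{1,(1-ty)/2\}\}$ used in \citep{duplessis14,niu16} has $\kappa=1/2$.

%-------------------------------------------------------------------------
\section{Theoretical comparisons based on one risk bound}
\label{sec:comparisons}

Let $g^*$ minimize $R$ over $\cG$, and let $\hat g$ be any minimizer of $\hR$ over $\cG$. We write $\hat g_\pn$, $\hat g_\pu$ or $\hat g_\nun$ when the estimator matters.%
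\footnote{As in \citep{niu16}, the minimizers are taken to exist and the suprema over $\cG$ to be measurable. The functions in $\cG$ need not be bounded.}
The \emph{Rademacher complexity} of $\cG$ is
\[ \fR_{n,q}(\cG)=\bE_{X_1,\ldots,X_n\sim q}\,\bE_\sigma
   \Big[\sup_{g\in\cG}\frac1n\sum_{i=1}^n\sigma_ig(X_i)\Big]\in[0,\infty], \]
where the $\sigma_i$ are independent uniform signs. The comparisons, but not Theorem~\ref{thm:main}, use the assumption of \citep{niu16} that for some constant $C_\cG$,
\begin{equation}
  \label{eq:decay}
  \fR_{n,q}(\cG)\le C_\cG/\sqrt n\qquad\text{for }q\in\{p_+,p_-,p\}.
\end{equation}
For example, take the functions $\langle w,\phi(x)\rangle$ in a Hilbert space, with $\|w\|\le C_w$ and $\|\phi(x)\|\le C_\phi$. Since $\bE_\sigma\|\sum_i\sigma_i\phi(X_i)\|^2\le nC_\phi^2$, the Cauchy--Schwarz inequality gives \eqref{eq:decay} with $C_\cG=C_wC_\phi$.

\subsection{Risk bounds}

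One statement covers all three minimizers (see Appendix~\ref{sec:proof-main} for its proof).

\begin{theorem}
  \label{thm:main}
  Let $\hR$ be any estimator in Table~\ref{tab:estimators}, and put $v=a_1^2/n_1+a_2^2/n_2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
  \begin{equation}
    \label{eq:main}
    R(\hat g)-R(g^*)\le2L\sum_{j=1}^2a_j\fR_{n_j,q_j}(\cG)+\sqrt{2v\ln(1/\delta)}.
  \end{equation}
\end{theorem}

The bounds of \citep{niu16} are relaxations of \eqref{eq:main}. To state them, define
\[ s_+=\frac{\pi}{\sqrt{n_+}},\quad s_-=\frac{1-\pi}{\sqrt{n_-}},\quad
   s_\un=\frac1{\sqrt{n_\un}},\quad f(\delta)=4LC_\cG+\sqrt{2\ln(4/\delta)}. \]

\begin{corollary}
  \label{thm:relaxed}
  For each of the three minimizers, with probability at least $1-\delta$,
  \begin{equation}
    \label{eq:relaxed}
    R(\hat g)-R(g^*)\le\varepsilon:=\sum_{j=1}^2a_j
    \Big(4L\fR_{n_j,q_j}(\cG)+\sqrt{2\ln(4/\delta)/n_j}\Big).
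  \end{equation}
  If $\ell$ is classification-calibrated, then $I(\hat g)-I^*\le(R(g^*)-R^*+\varepsilon)/\kappa$ on the same event. Under \eqref{eq:decay}, the values of $\varepsilon$ for $\hat g_\pn$, $\hat g_\pu$ and $\hat g_\nun$ are at most, respectively,
  \begin{equation}
    \label{eq:V}
    V_\pn=f(\delta)(s_++s_-),\quad
    V_\pu=f(\delta)(2s_++s_\un),\quad
    V_\nun=f(\delta)(2s_-+s_\un).
  \end{equation}
\end{corollary}
\begin{proof}
  The complexities are nonnegative and $\sqrt v\le a_1/\sqrt{n_1}+a_2/\sqrt{n_2}$, so \eqref{eq:main} implies \eqref{eq:relaxed}. Theorem~\ref{thm:calibration} gives the bound on $I(\hat g)-I^*$. Substituting \eqref{eq:decay} and Table~\ref{tab:estimators} gives \eqref{eq:V}.
\end{proof}

\subsection{Finite-sample comparisons}

The bounds in \eqref{eq:V} are ordered by the two ratios introduced in \citep{niu16},
\[ \alpha_{\pu,\pn}=(s_++s_\un)/s_-,\qquad \alpha_{\nun,\pn}=(s_-+s_\un)/s_+. \]

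\begin{theorem}[Finite-sample comparisons]
  \label{thm:finite}
  Under \eqref{eq:decay}, the estimation error bounds \eqref{eq:V} satisfy
  \[ V_\pu<V_\pn\iff\alpha_{\pu,\pn}<1,\qquad V_\nun<V_\pn\iff\alpha_{\nun,\pn}<1. \]
\end{theorem}
\begin{proof}
  We have $V_\pu-V_\pn=f(\delta)s_-(\alpha_{\pu,\pn}-1)$ and $V_\nun-V_\pn=f(\delta)s_+(\alpha_{\nun,\pn}-1)$.
\end{proof}

\subsection{Asymptotic comparisons}

Two regimes with abundant U data appear in \citep{niu16}. In one, $n_+$ and $n_-$ stay fixed. In the other, they diverge at the same rate and more slowly than $n_\un$. The following statement includes both.

\begin{theorem}[Asymptotic comparisons]
  \label{thm:asymptotic}
  Assume \eqref{eq:decay}. Let the sample sizes vary so that $n_+/n_-\to\rho\in(0,\infty)$ and $(n_++n_-)/n_\un\to0$, and put $\alpha^*=\pi/((1-\pi)\sqrt\rho)$. Then
  \[ \alpha_{\pu,\pn}\to\alpha^*,\qquad \alpha_{\nun,\pn}\to\frac1{\alpha^*},\qquad
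     \frac{V_\pu}{V_\pn}\to\frac{2\alpha^*}{1+\alpha^*},\qquad
     \frac{V_\nun}{V_\pn}\to\frac{2}{1+\alpha^*}. \]
  In the limit, the PU bound therefore improves on the PN bound if $\alpha^*<1$, and the NU bound does so if $\alpha^*>1$. The one remaining case is $\rho=\pi^2/(1-\pi)^2$, where all four limits equal $1$.
\end{theorem}
\begin{proof}
  The hypotheses give $s_+/s_-\to\alpha^*$ and $s_\un/s_-\to0$. Divide the numerator and the denominator of each of the four ratios by $s_-$.
\end{proof}

\subsection{Remarks}
\label{sec:remarks}

Theorem~\ref{thm:main} comes from the following \emph{replacement inequality}, which involves only one random point.

\begin{lemma}
  \label{thm:replace}
  Let $X$ be a random point and $\sigma$ an independent uniform sign. Let $K\ge0$, and let $(F_g)_{g\in\cG}$ be uniformly bounded functions with $|F_g(x)-F_h(x)|\le K|g(x)-h(x)|$ for all $g,h,x$. Then, for every $A:\cG\to\bR$,
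  \[ \bE_X\sup_{g\in\cG}\big\{A(g)+\bE[F_g(X)]-F_g(X)\big\}
     \le\bE_X\bE_\sigma\sup_{g\in\cG}\big\{A(g)+2K\sigma g(X)\big\}. \]
\end{lemma}

In the proof of Theorem~\ref{thm:main}, $A$ collects the terms of all other data points. We start from the Rademacher sum and reveal the data one by one, replacing each Rademacher term by a centered excess loss. By the lemma, the expected supremum is a supermartingale.

The proof in \citep{niu16} can already be shortened with standard tools, so the fair benchmark is the shortest version we know. It subtracts the loss of $g^*$, applies McDiarmid's inequality once to the pooled data, symmetrizes, and contracts as in \citep{meir03}. That version also yields \eqref{eq:main} (cf.\ \citep[Chapter~26]{shalev14}), and we claim no novelty for the smaller constants. It still needs two inductions over the data and, between them, a doubled sample with an exchange argument. Our proof has one induction and no doubled sample. The first two inequalities in Appendix~\ref{sec:proof-replace} do all the work that symmetrization did.

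Several ingredients are borrowed. Removing an absolute value by exchanging two functions is the device of Meir and Zhang \citep{meir03}; see \citep[Lemma~7]{maurer16} for a version with an arbitrary offset $A$. Expected suprema of past losses plus twice a future Rademacher sum are the potentials of \citep{rakhlin12}, where a supremum is also split into halves, after an independent copy has been introduced. Rakhlin and Sridharan \citep{rakhlin15} derive tail bounds from regret inequalities by way of sequential symmetrization. The exponential moment calculation is that of Hoeffding \citep{hoeffding63} and Azuma \citep{azuma67}. What we add is the direct proof of Lemma~\ref{thm:replace} and its use inside the concentration argument.

A uniform deviation bound is not needed, but the same proof supplies one. Take $F_{i,g}(x)=\pm w_i(\ell(g(x),y_i)-1/2)$ in Appendix~\ref{sec:proof-main}, which halves the ranges, and allow failure probability $\delta/2$ for each sign. With probability at least $1-\delta$,
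\[ \sup_{g\in\cG}|\hR(g)-R(g)|\le2L\sum_{j=1}^2a_j\fR_{n_j,q_j}(\cG)+\sqrt{v\ln(2/\delta)/2}, \]
which implies Lemma~8 of \citep{niu16}.

Requiring $\ell\in[0,1]$ does not weaken the result, because \eqref{eq:relaxed} is false under Lipschitz continuity and \eqref{eq:sym} alone. Take $\ell(t,y)=(1-ty)/2$, $\pi=1/2$ and $n_+=n_\un=100$. Let $g_0$ be $\{\pm1\}$-valued and correct with probability $3/4$ in each class, and let $\cG=\{Bg_0,-Bg_0\}$ with $B>0$. Then \eqref{eq:decay} holds with $C_\cG=B$. With probability $8^{-100}$, $g_0$ equals $-1$ on all of $\cX_+$ and $+1$ on all of $\cX_\un$. In that case $\hat g_\pu=-Bg_0$, and the estimation error is $B/2$. For fixed $\delta<8^{-100}$ and large $B$, this exceeds $V_\pu=(2B+\sqrt{2\ln(4/\delta)})/5$.

Finally, Theorems~\ref{thm:finite} and \ref{thm:asymptotic}, like the originals, compare the particular upper bounds \eqref{eq:V}. They do not order the actual errors, and the sharper bounds \eqref{eq:main} may cross at different sample sizes.

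%-------------------------------------------------------------------------
\section{Conclusions}
\label{sec:conclusions}

We gave a short, self-contained proof of the risk bounds and comparisons of Niu et al.\ for PN, PU and NU learning. Concentration, symmetrization and contraction were replaced by a one-point inequality (Lemma~\ref{thm:replace}) and one supermartingale (Theorem~\ref{thm:main}). The argument uses only that the estimator is unbiased and is, up to a constant, a weighted sum of bounded Lipschitz losses at independent points. It therefore applies to any other estimator of this form.

%-------------------------------------------------------------------------
%-------------------------------------------------------------------------
\appendix
\section{Proofs}
\label{sec:proofs}

It remains to prove Theorem~\ref{thm:calibration}, Lemma~\ref{thm:replace} and Theorem~\ref{thm:main}. The last two do not depend on the first. All suprema are over $\cG$.

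\subsection{Proof of Theorem~\ref{thm:calibration}}
\label{sec:proof-calibration}

Given $\eta$, let $y=+1$ if $\eta\ge1/2$ and $y=-1$ otherwise. By \eqref{eq:sym},
\[ C_\eta(t)=\min\{\eta,1-\eta\}+|2\eta-1|\,\ell(t,y), \]
which proves the first claim. Now take $\eta=\Pr(Y=+1\mid X)$, so that $R(g)=\bE[C_\eta(g(X))]$, and put $m_y=\inf_t\ell(t,y)$. Two-valued functions $g$ approach these infima, and hence
\[ R(g)-R^*=\bE\big[|2\eta-1|\,(\ell(g(X),y)-m_y)\big]. \]
Since $\ell_{01}$ also satisfies \eqref{eq:sym}, we likewise have $I(g)-I^*=\bE[|2\eta-1|\,\ell_{01}(g(X),y)]$. The second claim follows from $\ell(t,y)-m_y\ge\kappa\,\ell_{01}(t,y)$, which holds by the definition of $\kappa$.
\qed

\subsection{Proof of Lemma~\ref{thm:replace}}
\label{sec:proof-replace}

Write $A=\frac12A+\frac12A$ and maximize the two halves separately. Then use $\sup\bE\le\bE\sup$, and then the Lipschitz condition:
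\begin{align*}
  &\bE\sup_g\big\{A(g)+\bE[F_g(X)]-F_g(X)\big\}\\
  &\qquad\le\sup_h\big\{\tfrac12A(h)+\bE[F_h(X)]\big\}+\bE\sup_g\big\{\tfrac12A(g)-F_g(X)\big\}\\
  &\qquad\le\bE\sup_{g,h}\big\{\tfrac12A(h)+\tfrac12A(g)+F_h(X)-F_g(X)\big\}\\
  &\qquad\le\bE\sup_{g,h}\big\{\tfrac12A(h)+\tfrac12A(g)+K|h(X)-g(X)|\big\}.
\end{align*}
Each integrand is bounded below, so these expectations exist in $(-\infty,\infty]$. Because $g$ and $h$ can be exchanged, the last supremum is unchanged if the absolute value is removed. It then equals
\[ \tfrac12\sup_h\{A(h)+2Kh(X)\}+\tfrac12\sup_g\{A(g)-2Kg(X)\}, \]
which is $\bE_\sigma\sup_g\{A(g)+2K\sigma g(X)\}$.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

We may assume that both complexities are finite. List the points of $\cX_1$ and $\cX_2$ as $X_1,\ldots,X_N$. Let $w_i\in\{a_1/n_1,a_2/n_2\}$ and $y_i\in\{\pm1\}$ be the weight and label of $X_i$ in \eqref{eq:estimator}, so that $\sum_iw_i^2=v$. Define
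\begin{gather*}
  F_{i,g}(x)=w_i\{\ell(g(x),y_i)-\ell(g^*(x),y_i)\}\in[-w_i,w_i],\\
  D_i(g)=\bE[F_{i,g}(X_i)]-F_{i,g}(X_i),\qquad S_i(g)=2Lw_i\sigma_ig(X_i),\\
  M_k=\bE_k\sup_g\Big\{\sum_{i\le k}D_i(g)+\sum_{i>k}S_i(g)\Big\},\qquad k=0,\ldots,N.
\end{gather*}
Here $\bE_k$ holds $X_1,\ldots,X_k$ fixed and averages over the signs and then over the other points. The sign average is nonnegative, as the choice $g=g^*$ shows, so the points may be integrated in any order.

\emph{Endpoints.}
Maximizing separately over the terms of the two samples gives
\begin{equation}
  \label{eq:start}
  M_0\le2L\sum_{j=1}^2a_j\fR_{n_j,q_j}(\cG)<\infty.
\end{equation}
Since $\hR$ is unbiased and $\hat g$ minimizes it,
\begin{equation}
  \label{eq:end}
  M_N\ge\sum_{i=1}^ND_i(\hat g)
  =R(\hat g)-R(g^*)-\big(\hR(\hat g)-\hR(g^*)\big)\ge R(\hat g)-R(g^*).
\end{equation}

\emph{One step.}
Fix all variables except $X_k$ and $\sigma_k$. Apply Lemma~\ref{thm:replace} with $F_g=F_{k,g}$, $K=Lw_k$ and $A=\sum_{i<k}D_i+\sum_{i>k}S_i$. Averaging over $(X_i,\sigma_i)_{i>k}$ gives
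\[ \bE_{k-1}[M_k]\le M_{k-1}. \]
In particular, every $M_k$ is almost surely finite. Changing $X_k$ moves each $D_k(g)$ by at most $2w_k$. Hence, given $X_1,\ldots,X_{k-1}$, the variable $M_k$ lies in an interval of length $2w_k$.

Put $\psi(\lambda)=\ln\bE_{k-1}[e^{\lambda M_k}]$. Then $\psi(0)=0$ and $\psi'(0)\le M_{k-1}$. Also, $\psi''(\lambda)$ is the variance of $M_k$ under the law reweighted by $e^{\lambda M_k-\psi(\lambda)}$. This variance is at most $w_k^2$, because $M_k$ is within $w_k$ of the midpoint of its interval. By Taylor's theorem,
\begin{equation}
  \label{eq:step}
  \bE_{k-1}[e^{\lambda M_k}]\le\exp(\lambda M_{k-1}+\lambda^2w_k^2/2)\qquad\text{for }\lambda\ge0.
\end{equation}

\emph{Iteration.}
Applying \eqref{eq:step} for $k=N,\ldots,1$ gives $\bE[e^{\lambda(M_N-M_0)}]\le e^{\lambda^2v/2}$. Markov's inequality with $t=\sqrt{2v\ln(1/\delta)}$ and $\lambda=t/v$ yields
\[ \Pr(M_N>M_0+t)\le e^{-\lambda t+\lambda^2v/2}=\delta. \]
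Together with \eqref{eq:start} and \eqref{eq:end}, this proves \eqref{eq:main}.
\qed

\end{document}
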